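\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}_n}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Minimax Optimality for the Sign-Flip Test in High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Guo and Toulis that the sign-flip test of the global null in linear regression is minimax optimal under a Gaussian design. The proof applies one estimate twice: least squares explains a fraction $p/n$ of the squared norm of a sign-symmetric vector, up to an error of order $\sqrt p$. It needs no maximal inequality, and it does not compute the variance of the observed or the randomized statistic. It also gives an explicit finite-sample bound, and it weakens the condition $p=o(n^{1/2-\delta})$ to $\limsup p/n<1$.
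\end{abstract}

\section{Introduction}
We observe $y\in\R^n$ and $X\in\R^{n\times p}$, with $1\le p<n$, from the linear model
\begin{equation}\label{eq:lm}
y=X\beta+\eps,
\end{equation}
and wish to test the global null hypothesis $H_0:\beta=0$. If the errors are symmetric, a test that is valid in finite samples results from comparing the fit to $y$ with the fit to copies of $y$ whose signs have been flipped at random.

The main theorem of \citet[Theorem 6]{GT} says that this test has the best possible rate. Suppose that $X$ has i.i.d.\ standard normal entries, that the errors are sign symmetric given $X$ and i.i.d.\ with finite fourth moments, and that $p=o(n^{1/2-\delta})$ for some $\delta>0$. Then the test based on least squares has detection radius $\sqrt{p^{1/2}/n}$, which is minimax optimal. Our purpose is to prove this theorem more simply.

\subsection{Overview of Approach and Results}
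Let $\RSS(v)$ be the residual sum of squares from regressing $v$ on $X$, and let $G$ be a diagonal matrix of random signs. Since $\|Gy\|=\|y\|$, the test compares $\RSS(y)$ with $\RSS(Gy)$. The proof has three steps.
\begin{enumerate}
\item Residuals do not depend on $\beta$, so $\RSS(y)=\RSS(\eps)$. The test therefore compares two vectors, $\eps$ and $Gy$, that are \emph{both sign symmetric, even under the alternative}.
\item A sign-symmetric vector $v$ with bounded fourth moments has $\RSS(v)=(1-p/n)\|v\|^2+O_P(\sqrt p)$, however its magnitudes depend on $X$ (Lemma~\ref{lem:rss}).
\item Hence $\RSS(Gy)-\RSS(y)$ is close to $(1-p/n)(\|y\|^2-\|\eps\|^2)$, and so to $(n-p)\|\beta\|^2$. The test rejects once this dominates $\sqrt p$.
\end{enumerate}

\paragraph{Results for the Gaussian design.}
Theorem~\ref{thm:power} is the finite-sample form of this argument. Theorem~\ref{thm:minimax} follows at once, and contains the theorem of Guo and Toulis. We also prove the matching lower bound (Lemma~\ref{lem:lower}), which they quote from the literature.

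\paragraph{Results for other designs.}
Section~\ref{sec:other} has two complements, neither of which is used in the main proof. One covers non-Gaussian designs with independent errors. The other recovers the fixed-design bound of \citet[Theorem 2]{GT}.

\subsection{Related Work}
The only earlier proof that we know of is that of \citet{GT}. They expand the observed and the randomized statistic into signal, cross and noise terms, and bound the mean and variance of each statistic. The hard term is $\|PGX\beta\|^2$, where $P$ projects onto the columns of $X$. Its variance (their Lemma 9) requires a fourth-order moment formula for sign matrices and three maximal inequalities for the entries of $XX^\top$. Its mean requires one more maximal inequality. These estimates are the source of the condition $p=o(n^{1/2-\delta})$. Our main proof keeps $Gy$ whole, so this term never appears.

Several of our tools are familiar from other power analyses. Applying Markov's inequality to a randomization distribution goes back to \citet{Hoeffding}, and \citet{Dobriban} reduces consistency to a single random transformation. Second moments of quadratic forms in random signs underlie the method of \citet{Fromont}, which \citet{Kim} and \citet{Domingo} developed for permutation tests.

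\paragraph{Historical notes on the $F$-test.}
Lemma~\ref{lem:rss} is a version of a known principle about the $F$-test \emph{under the null}. \citet{Box} observed that normal-looking regressors make that test insensitive to the error distribution. With many regressors, the relevant property is that the leverages are close to $p/n$ \citep{Calhoun, Anatolyev, Steinberger}. Our observation is that such a null estimate also gives the power of the sign-flip test, provided that it lets the magnitudes depend on $X$. For Gaussian errors, the rate $\sqrt{p^{1/2}/n}$ and its lower bound are due to \citet{Verzelen} and \citet{Ingster}. The former show that the $F$-test attains it when $\limsup p/n<1$.

\section{Testing the Global Null Hypothesis}
\subsection{Setup}
Write $\cG$ for the group of $n\times n$ diagonal matrices with diagonal entries $\pm1$. A random vector $v\in\R^n$ is \emph{sign symmetric given $X$} if $(X,gv)$ has the law of $(X,v)$ for every $g\in\cG$.

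\begin{assumption}[Symmetry]\label{asm:sym}
The error vector $\eps$ is sign symmetric given $X$.
\end{assumption}

Let $P$ be the orthogonal projection onto the column space of $X$. The least squares statistic is $t(v)=\|Pv\|^2$, so that $\RSS(v)=\|v\|^2-t(v)$. Draw $G_1,\dots,G_R$ uniformly from $\cG$, independently of each other and of the data, and set
\begin{equation}\label{eq:test}
N=\sum_{r=1}^R\mathbb{I}\{t(G_ry)\ge t(y)\},\qquad
\psi_\alpha=\mathbb{I}\Big\{\frac{1+N}{R+1}\le\alpha\Big\}.
\end{equation}
It is standard that $\psi_\alpha$ has level $\alpha$ under Assumption~\ref{asm:sym} \citep{Hemerik}. We fix $\alpha\in(0,1]$ and assume $\alpha(R+1)\ge1$, as otherwise the test can never reject.

\citet{GT} define $N$ with a strict inequality. Their test rejects whenever \eqref{eq:test} does, so all the Type II error bounds below apply to it as well.

\subsection{Nonasymptotic Results}
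The following bound holds for every $n$, $p$ and $R$ as above. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:power}
Suppose that Assumption~\ref{asm:sym} holds, that the $X_{ij}$ are i.i.d.\ $\cN(0,1)$, and that $\E\eps_i^4\le\sigma^4$ for all $i$, where $\sigma\ge 0$. Then, for every $\beta\ne0$,
\[
\E(1-\psi_\alpha)\le\frac{22}{\alpha}\sqrt{\frac{p^{1/2}}{n-p}}\,\Big(1+\frac{\sigma}{\|\beta\|}\Big).
\]
\end{theorem}

\noindent{\em Remarks.} The errors need not be identically distributed, and their magnitudes may depend on each other and on $X$. In particular, we do not assume that $X$ and $\eps$ are independent. That assumption is absent from the statement of \citet[Theorem 6]{GT}, although their proof uses it.~$\blacksquare$

\subsection{Minimax Optimality}
We use the notions of detection radius and optimality of \citet{GT}. Let $\Theta(d)=\{\beta\in\R^p:\|\beta\|\ge d\}$. As in their paper, the benchmark is the Gaussian design with independent errors $\eps\sim\cN(0,\sigma_0^2I_n)$, for a fixed $\sigma_0>0$. In that model, put
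\[
\mathcal R(d)=\inf_\psi\Big(\E_0\psi+\sup_{\beta\in\Theta(d)}\E(1-\psi)\Big),
\]
where $\psi$ ranges over all tests and $\E_0$ is the expectation under $H_0$.

\begin{definition}
A test $\psi$ has \emph{detection radius} $r_{np}$ if $\sup_{\beta\in\Theta(d_{np})}\E(1-\psi)\to0$ whenever $d_{np}/r_{np}\to\infty$. It is \emph{minimax optimal} if, in addition, $\mathcal R(d_{np})\to1$ whenever $d_{np}/r_{np}\to0$.
\end{definition}

From here on, $r_{np}=\sqrt{p^{1/2}/n}$. The next lemma is a quantitative form of the known lower bound \citep[Theorem 4.1]{Ingster}. For completeness, Appendix~\ref{app:lower} proves it by the usual mixture argument.

\begin{lemma}\label{lem:lower}
For $0<\eta\le1$, we have $\mathcal R(\eta\sigma_0r_{np})\ge1-3\sqrt\eta$.
\end{lemma}

\begin{theorem}[Minimax optimality]\label{thm:minimax}
Suppose that the conditions of Theorem~\ref{thm:power} hold with $\sigma$ fixed, and that $\limsup_{n\to\infty}p/n<1$. Then $\psi_\alpha$ has detection radius $r_{np}$ and is minimax optimal.
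\end{theorem}

\noindent{\em Remarks.} Theorem 6 of \citet{GT} is the special case with i.i.d.\ errors, $\sigma^4=\E\eps_1^4$ and $p=o(n^{1/2-\delta})$. Some restriction on the dimension is needed, since for $p\ge n$ we have $P=I_n$ and sign flips do not change the statistic.~$\blacksquare$

\subsection{Other Designs}\label{sec:other}
The two results of this section are proved in Appendix~\ref{app:other}.

\paragraph{Random design.}
If $\eps$ is independent of $X$, as in the original proof, a few lines settle the range $p=o(n)$. Neither normality of the design nor fourth moments of the errors are then needed.

\begin{proposition}\label{prop:indep}
Let the rows of $X$ be i.i.d.\ copies of a vector $x$ with $b^2=\E(x^\top\beta)^2\in(0,\infty)$ and $\E(x^\top\beta)^4\le Kb^4$. Let the $\eps_i$ be i.i.d.\ with mean zero and variance $\sigma_0^2$, and independent of $X$. Then
\[
\E(1-\psi_\alpha)\le\frac4\alpha\Big(\sqrt{\frac{Kp}{n}}+\frac{\sigma_0}{\sqrt n\,b}+\frac{\sqrt p\,\sigma_0^2}{nb^2}\Big).
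\]
\end{proposition}

\noindent{\em Remarks.} The Gaussian design has $K=3$ and $b=\|\beta\|$. If the entries of $X$ are i.i.d.\ uniform on $[0,1]$, then $x^\top\beta$ is a constant plus independent symmetric terms of kurtosis $9/5$, so we may again take $K=3$, and $b^2\ge\|\beta\|^2/12$. In both cases the detection radius is $r_{np}$ when $p=o(n)$. \citet{GT} mention the uniform case without proof.~$\blacksquare$

\paragraph{Fixed design.}
Here $X$ is nonrandom with smallest singular value $\sigma_{\min}>0$. The test \eqref{eq:test} now uses the ridge statistic $t(v)=\|Hv\|^2$, where $H=X(X^\top X+\lambda I_p)^{-1}X^\top$.

\begin{proposition}\label{prop:fixed}
Suppose that Assumption~\ref{asm:sym} holds, that $\E\eps_i^2\le\sigma_*^2$ for all $i$, and that $0\le\lambda\le\sigma_{\min}^2$. Then, for every $\beta\ne0$,
\[
\E(1-\psi_\alpha)\le\frac{10}{\alpha}\Big(\max_iP_{ii}+\frac{2p\sigma_*^2}{\|X\beta\|^2}\Big).
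\]
\end{proposition}

\noindent{\em Remarks.} With $x_*=\max_{i,j}|X_{ij}|$, the bracket is at most $px_*^2/\sigma_{\min}^2+2p\sigma_*^2/(\sigma_{\min}^2\|\beta\|^2)$. This implies Theorem 2 of \citet{GT}, in which the corresponding terms carry the extra factors $p\kappa^4$ and $\kappa^4$, where $\kappa\ge1$ is the condition number of $X$.~$\blacksquare$

\section{Concluding Remarks}
The flipped outcomes are sign symmetric whether or not the null holds, and the residuals of the observed outcomes are those of the errors. For least squares, these two facts reduce the power analysis to an estimate under the null. It would be interesting to find a similar reduction for the ridge statistic with $p>n$, where the residuals retain part of the signal.

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs of Theorems~\ref{thm:power} and \ref{thm:minimax}}\label{app:main}
\subsection{Notation and Preliminaries}
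Let $G$ be uniform on $\cG$ and independent of the data, and write
\[
\mu=X\beta,\qquad \Delta=t(y)-t(Gy).
\]
The vector $Gy$ is sign symmetric given $X$, because $gG$ has the law of $G$ for every $g\in\cG$.

It is enough to study this one flip. If $\psi_\alpha=0$, then $1+N>\alpha(R+1)\ge1$, so $N\ge1$ and $2N\ge1+N>\alpha R$. Since $\E N=R\,\P(\Delta\le0)$, Markov's inequality gives, for any statistic $t$,
\begin{equation}\label{eq:one}
\E(1-\psi_\alpha)\le\frac2\alpha\,\P(\Delta\le0).
\end{equation}

\subsection{Main Proofs}
We use one lemma, which is proved in Appendix~\ref{app:rss}.

\begin{lemma}\label{lem:rss}
Let the $X_{ij}$ be i.i.d.\ $\cN(0,1)$. If $v$ is sign symmetric given $X$ and $\E v_i^4\le\tau^4$ for all $i$, then
\[
\E\big|\RSS(v)-(1-p/n)\|v\|^2\big|\le4\sqrt p\,\tau^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $b=\|\beta\|$, so that $\mu\sim\cN(0,b^2I_n)$.

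\medskip\noindent\underline{Comparing the residuals.}
Since $\|Gy\|=\|y\|$ and $(I_n-P)\mu=0$,
\[
\Delta=\RSS(Gy)-\RSS(\eps).
\]
Apply Lemma~\ref{lem:rss} to $\eps$ with $\tau=\sigma$, and to $Gy$ with $\tau=3^{1/4}b+\sigma$, as Minkowski's inequality allows. The two values of $\tau^2$ sum to at most $2(b+\sigma)^2$, so
\begin{equation}\label{eq:res}
\E\big|\Delta-(1-p/n)(\|y\|^2-\|\eps\|^2)\big|\le8\sqrt p\,(b+\sigma)^2.
\end{equation}

\noindent\underline{Comparing the norms.}
We have $\|y\|^2-\|\eps\|^2=\|\mu\|^2+2\mu^\top\eps$, where $\|\mu\|^2$ has mean $nb^2$ and variance $2nb^4$. By symmetry and Cauchy--Schwarz, $\E(\mu^\top\eps)^2=\sum_i\E\mu_i^2\eps_i^2\le\sqrt3\,nb^2\sigma^2$. As $\sqrt2$ and $2\cdot3^{1/4}$ are less than $3$,
\begin{equation}\label{eq:norm}
\E\big|\|y\|^2-\|\eps\|^2-nb^2\big|\le3\sqrt n\,b(b+\sigma).
\end{equation}

\noindent\underline{Combining the bounds.}
Put $u=p^{1/4}(n-p)^{-1/2}(1+\sigma/b)$. By Markov's inequality, \eqref{eq:res} and \eqref{eq:norm},
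\[
\P(\Delta\le0)\le\frac{\E|\Delta-(n-p)b^2|}{(n-p)b^2}
\le8u^2+\frac{3(1+\sigma/b)}{\sqrt n}\le8u^2+3u.
\]
Thus $\P(\Delta\le0)\le11u$ if $u\le1$, and the same bound is trivial if $u>1$. Now apply \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
There is a $c>0$ with $n-p\ge cn$ for all large $n$. Theorem~\ref{thm:power} then gives
\[
\sup_{\beta\in\Theta(d_{np})}\E(1-\psi_\alpha)\le\frac{22}{\alpha\sqrt c}\Big(r_{np}+\sigma\,\frac{r_{np}}{d_{np}}\Big).
\]
Since $r_{np}\le n^{-1/4}$, this tends to zero if $d_{np}/r_{np}\to\infty$. If instead $d_{np}/r_{np}\to0$, then $\mathcal R(d_{np})\to1$ by Lemma~\ref{lem:lower}.
\end{proof}

\section{Supporting Proofs}
\subsection{Proof of Lemma~\ref{lem:rss}}\label{app:rss}
\noindent\underline{Moments of the entries of $P$.}
If $w\in\R^m$ is spherically symmetric and $\Pi$ is a fixed orthogonal projection of rank $k$, then
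\begin{equation}\label{eq:sphere}
\E\|\Pi w\|^4=\frac{k(k+2)}{m(m+2)}\,\E\|w\|^4.
\end{equation}
Indeed, $w$ is distributed as its length times an independent uniform direction. The factor in \eqref{eq:sphere} is therefore the same for all such $w$, and for $w\sim\cN(0,I_m)$ it is a ratio of chi-squared second moments.

The matrix $P$ has rank $p$ almost surely, and $OPO^\top$ has the law of $P$ for every orthogonal $O$. So each $P_{ii}$ has mean $p/n$, and has the law of $\|P\theta\|^2$ for an independent uniform unit vector $\theta$. Applying \eqref{eq:sphere} given $P$ yields $\E P_{ii}^2=p(p+2)/(n(n+2))$.

Taking $O$ to fix the first coordinate shows that $w=(P_{21},\dots,P_{n1})$ is spherically symmetric in $\R^{n-1}$. Also $\|w\|^2=P_{11}-P_{11}^2\le P_{11}$, so \eqref{eq:sphere} with $k=1$ gives $\E P_{21}^4\le3\,\E P_{11}^2/(n^2-1)$. Since $p+2\le3p$ and $(n^2-1)(n+2)\ge n^3$, we obtain
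\begin{equation}\label{eq:entries}
\E(P_{ii}-p/n)^2\le\frac{2p}{n^2},\qquad \E P_{ij}^4\le\frac{9p^2}{n^4}\quad(i\ne j).
\end{equation}

\noindent\underline{Bounding the quadratic form.}
Write $(1-p/n)\|v\|^2-\RSS(v)=D+U$, where
\[
D=\sum_i(P_{ii}-p/n)v_i^2,\qquad U=\sum_{i\ne j}P_{ij}v_iv_j.
\]
Cauchy--Schwarz on each term and \eqref{eq:entries} give $\E|D|\le\sqrt{2p}\,\tau^2$.

Let $M=(\sum_{i\ne j}P_{ij}^4)^{1/2}$, so that $\E M\le3p/n$ by \eqref{eq:entries}. Given $X$ and the magnitudes $|v|=(|v_1|,\dots,|v_n|)$, the coordinates of $v$ carry independent fair signs. Hence
\[
\E\big(U^2\,\big|\,X,|v|\big)=2\sum_{i\ne j}P_{ij}^2v_i^2v_j^2\le2M\sum_iv_i^4,
\]
by Cauchy--Schwarz over the pairs $(i,j)$. Taking square roots, and then using Cauchy--Schwarz once more,
\[
\E|U|\le\E\Big[\Big(2M\sum_iv_i^4\Big)^{1/2}\Big]\le\big(2\,\E M\cdot n\tau^4\big)^{1/2}\le\sqrt{6p}\,\tau^2.
\]
The lemma follows because $\sqrt2+\sqrt6<4$. \qed

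\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
By scaling, take $\sigma_0=1$. Draw $\beta\sim\cN(0,aI_p)$ independently of $(X,\eps)$, with $a=\eta/(n\sqrt p)$. Let $Q_1$ be the resulting law of $(X,y)$, and let $Q_0$ be its law under $H_0$. Given $X$, the outcome is $\cN(0,I_n+aXX^\top)$ under $Q_1$ and $\cN(0,I_n)$ under $Q_0$.

Let $\ell_1,\dots,\ell_p$ be the eigenvalues of $X^\top X$. Then $\E\sum_j\ell_j^2=\E\|X^\top X\|_F^2=np(n+p+1)\le2n^2p$. Since $z-\log(1+z)\le z^2/2$ for $z\ge0$,
\[
\mathrm{KL}(Q_1\|Q_0)=\frac12\,\E\sum_j\big(a\ell_j-\log(1+a\ell_j)\big)\le\frac{a^2n^2p}{2}=\frac{\eta^2}{2}.
\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\mathrm{TV}(Q_0,Q_1)\le\eta/2$. By the Chernoff bound,
\[
\P(\|\beta\|<\eta r_{np})=\P(\chi_p^2<\eta p)\le(\eta e^{1-\eta})^{p/2}\le\sqrt{e\eta}.
\]
Therefore every test $\psi$ satisfies
\[
\E_0\psi+\sup_{\beta\in\Theta(\eta r_{np})}\E(1-\psi)
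\ge\E_{Q_0}\psi+\E_{Q_1}(1-\psi)-\sqrt{e\eta}
\ge1-\frac\eta2-\sqrt{e\eta},
\]
and the right side is at least $1-3\sqrt\eta$. \qed

\section{Proofs for Other Designs}\label{app:other}
\subsection{Proof of Proposition~\ref{prop:indep}}
Let $B=P-GPG$. Its diagonal is zero. As a difference of two orthogonal projections of rank at most $p$, it satisfies $\|B\|\le1$ and $\|B\|_F^2\le2p$. We have
\[
\Delta-nb^2=(\|\mu\|^2-nb^2)-\|PG\mu\|^2+2\mu^\top B\eps+\eps^\top B\eps.
\]
Using $\sum_iP_{ii}^2\le p$ and the independence of $\eps$ from $(X,G)$,
\begin{align*}
\E(\|\mu\|^2-nb^2)^2&\le Knb^4,&
\E\|PG\mu\|^2&=\E\sum_iP_{ii}\mu_i^2\le\sqrt{Knp}\,b^2,\\
\E(\mu^\top B\eps)^2&=\sigma_0^2\,\E\|B\mu\|^2\le nb^2\sigma_0^2,&
\E(\eps^\top B\eps)^2&=2\sigma_0^4\,\E\|B\|_F^2\le4p\sigma_0^4.
\end{align*}
Thus $\E|\Delta-nb^2|\le2(\sqrt{Knp}\,b^2+\sqrt n\,b\sigma_0+\sqrt p\,\sigma_0^2)$. Markov's inequality and \eqref{eq:one} finish the proof. \qed

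\subsection{Proof of Proposition~\ref{prop:fixed}}
We separate signal from noise by the triangle inequality, as in \citet{Dobriban}. The symmetric matrix $H$ has eigenvalues in $[1/2,1]$ on the column space of $X$ and vanishes on its orthogonal complement. So $\|Pv\|/2\le\|Hv\|\le\|Pv\|$ for all $v$. If $\Delta\le0$, then $\|Py\|\le2\|PGy\|$, and since $\mu=Py-P\eps$,
\[
\|\mu\|^2\le(\|P\eps\|+2\|PGy\|)^2\le5(\|P\eps\|^2+\|PGy\|^2).
\]
A sign-symmetric $v$ has $\E\|Pv\|^2=\sum_iP_{ii}\,\E v_i^2$. Taking $v=\eps$ and $v=Gy$, the right side has mean at most $5(\|\mu\|^2\max_iP_{ii}+2p\sigma_*^2)$. Markov's inequality and \eqref{eq:one} finish the proof. \qed

\end{document}
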